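\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Beyond Active Queries: Recovering Input-Convex Multi-Layer
Polynomial Networks from Noisy Gaussian Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a deep network from random examples is difficult because the inputs of its upper layers have complicated distributions. Tang, Chen, Ding and Fang avoid this difficulty by letting the learner choose its inputs. They recover $L$-layer input-convex polynomial networks to accuracy $\delta$ from $\wt O(d^{L^2+O(L)}\delta^{-2e})$ exact queries, under a spectral-gap assumption. We show that queries are unnecessary when consecutive hidden widths are within a constant factor of each other. All parameters can then be recovered in polynomial time from $\wt O(d^{L+O(1)}\delta^{-2})$ \emph{Gaussian examples with noisy labels}, without a spectral gap. If the neurons of each layer have comparable influence, $\wt O(d^{O(1)}\delta^{-2})$ examples suffice, with an exponent independent of depth and activation degree. The main tool is a Stein identity for hidden activations whose variance does not grow with the width. For arbitrary non-increasing widths, we prove that $\wt O(d^{O(1)}\delta^{-2})$ noisy queries suffice, whereas passive learners can need $\Omega(d^{2L-6})$ examples.
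\end{abstract}

\section{Introduction}

Stein's lemma turns Gaussian examples into estimates of the averaged derivatives of a target function. These derivatives expose the first layer of a network. The method is hard to continue to the second layer, whose inputs are dependent, non-Gaussian, and have a singular density.

Tang, Chen, Ding and Fang~\cite{tang} reach all layers by changing the access model. They consider networks with activation $t^k$, where $k\ge4$ is even, and with nonnegative weights above the first layer. Their main theorem recovers all weights from
\begin{equation}\label{eq:old}
\wt O_{k,L}\bigl(dr+r^{L^2+O(L)}\gamma^{O(L)}\kappa^{O(L^2)}\delta^{-2e}\bigr)
\end{equation}
exact, adaptively chosen function values. Here $r$ is the largest hidden width, $\kappa$ measures conditioning, and $\gamma$ is an inverse spectral gap. They contrast this with a lower bound of $d^{k^{L-1}-o(1)}$ examples for the neural tangent kernel (NTK). As they note, that lower bound does not exclude other passive learners.

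We give such a learner. It uses independent Gaussian inputs, tolerates label noise of constant variance, and needs no spectral gap. If consecutive hidden widths have bounded ratio, it recovers all weights from
\[
\wt O\bigl(d\,r^{O(1)}\,b^{L}\,\delta^{-2}\bigr)
\]
examples. The parameter $b\in[1,r]$ compares the influence of a neuron with the average in its layer. Thus the exponent of $r$ is at most $L+O(1)$, and it is an absolute constant when $b$ is bounded. The targets in the NTK lower bound of~\cite{tang} have $r=3$, so we recover them from $\wt O(d/\delta^2)$ passive examples.

Two further results cover the remaining architectures. With noisy queries, every network considered in~\cite{tang} can be recovered at cost $\wt O(dr^{O(1)}\delta^{-2})$. Without queries, one sharp drop in width can force $\Omega(d^{2L-6})$ examples, even when $b=1$. This separates active from passive parameter recovery for all algorithms.

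We treat $k,L,\kappa$ as constants. Our dependence on $\kappa$ is much worse than the polynomial dependence in~\eqref{eq:old}. The improvements concern the access model, the noise, the exponents of $r$ and $\delta$, and the spectral gap.

\section{Related Work}

\paragraph{Feature Learning from Random Examples.}
Score functions estimate derivatives with respect to the input~\cite{jsa}, and have been used to learn the first layer of sparse deep networks~\cite{sa}. Hierarchical polynomial targets with few intermediate features or with special random structure are studied in~\cite{wnl,dandi,tabanelli}. Allen-Zhu and Li~\cite{azl} learn deep quadratic networks in which successive layers make decreasing direct contributions to the output. Our weights are deterministic, all hidden widths may equal $d$, and only the last hidden layer feeds the output.

\paragraph{Parameter Recovery in Polynomial Networks.}
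Identifiability is studied in~\cite{usevich,kohn}. The closest algorithmic work is~\cite{tang}. From it we take the model, the layer-by-layer scheme, and the use of convexity and sign symmetry. Our query algorithm also uses its prefix inversion and its simulation of complex inputs. Detecting powers of linear forms through degeneracy of the Hessian goes back to Kayal~\cite{kayal}.

\paragraph{Random Contractions and Error Control.}
Isolating a tensor component by a lucky Gaussian contraction is an idea from tensor decomposition~\cite{mss,ss}. Our tensor is not close to an orthogonal one. To keep the running-time exponent absolute, we prove a norm bound of the same shape as that of Bandeira and van Handel for independent entries~\cite{bvh}. Enumerating candidates in a spectrally identified subspace appears in~\cite{ckm}. Cancelling the first-order effect of earlier estimation errors is the principle of Neyman orthogonality~\cite{dml}.

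\section{Problem Setup and Preliminaries}

Let $L\ge3$ and $d=r_0\ge r=r_1\ge\dots\ge r_{L-1}>r_L=1$. The weights are $W_\ell\in\R^{r_{\ell-1}\times r_\ell}$, with $W_L=a$. Define
\[
F_L(y)=a^\top y,\qquad h^{(\ell)}(u)=F_{\ell+1}(u^{\odot k}),\qquad F_\ell(y)=h^{(\ell)}(W_\ell^\top y)\qquad(1\le\ell<L).
\]
The target is $f^\star=F_1$, a homogeneous polynomial of degree $q=k^{L-1}$.

The label of $x$ is $\mathsf y=f^\star(x)+\text{noise}$. The noise is independent, centered and $1$-subgaussian, and may be zero. A \emph{Gaussian example} has $x\sim\mathcal N(0,I_d)$. In a \emph{noisy query} the learner chooses $x$ with $|x|\le\sqrt d$. Some norm bound is needed here, since otherwise scaling would remove the noise.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, $\|\cdot\|_\op$ for the operator norm, and $\|B\|=(\E|B|^2)^{1/2}$ for a random scalar or vector. As in~\cite{tang}, \emph{recovery to accuracy $\delta$} means that
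\[
\max_{\ell<L}\|\wh W_\ell-W_\ell\|_\op\le\delta,\qquad |\wh a-a|_1\le\delta,
\]
up to a consistent relabeling of neurons and the signs of first-layer columns.

\subsection{Assumptions}
We keep the first three assumptions of~\cite{tang} and drop the fourth, which is the spectral gap.

\begin{assumption}[Evenness and nonnegativity]\label{as:1}
The integer $k\ge4$ is even, and $W_2,\dots,W_L$ have nonnegative entries.
\end{assumption}
\begin{assumption}[Normalization]\label{as:2}
The columns of $W_1$ are unit vectors, and each column of $W_2,\dots,W_L$ sums to one.
\end{assumption}
\begin{assumption}[Conditioning and row balance]\label{as:3}
Every $W_\ell$ has full column rank and condition number at most $\kappa$. For $\ell\ge2$, every row sum of $W_\ell$ is at least $\kappa^{-1}r_\ell/r_{\ell-1}$.
\end{assumption}

The \emph{influence vector} of layer $\ell$ is the probability vector $\pi^{(\ell)}=W_{\ell+1}\cdots W_L$. Let $\rho$ and $b$ satisfy
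\[
r_{\ell-1}/r_\ell\le\rho\quad(2\le\ell<L),\qquad r_\ell\,|\pi^{(\ell)}|_\infty\le b\quad(1\le\ell<L).
\]
The ratios $d/r$ and $r_{L-1}/r_L$ are unrestricted. One may always take $b=r$. If the row sums are also at most $\kappa r_\ell/r_{\ell-1}$, one may take $b=\kappa^L$.

Constants $C,c>0$ depend only on $k,L,\kappa$ and, for the passive upper bound, on $\rho$. The symbol $\asymp$ hides such constants, and refers to the semidefinite order for matrices. The symbol $\wt O$ also hides powers of $\log(d/\delta)$. \emph{An exponent written $O(1)$ is an absolute constant}, and $A$ denotes a sufficiently large absolute constant.

\subsection{Challenges}

\paragraph{Hidden Inputs Cannot Be Chosen.}
A neuron is revealed by the hyperplane on which it vanishes. Above the first layer all preactivations are nonnegative, so the data never cross these hyperplanes. We have to extrapolate a high-degree polynomial without paying a power of $r$ that grows with its degree.

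\paragraph{Sharp Contractions Hide Upper Layers.}
A neuron that averages many inputs is almost constant on Gaussian data. For this reason some restriction on $\rho$ is necessary for an exponent independent of depth.

\begin{proposition}[Barrier for passive learners]\label{prop:lower}
Let $L\ge4$, let $d$ be even, and take widths $r_1=d$ and $r_2=\dots=r_{L-1}=2$. Let the noise be standard normal. Suppose a learner recovers every network satisfying Assumptions~\ref{as:1}--\ref{as:3} with $\kappa=2$ and $b=1$, to accuracy $1/(5\sqrt L)$ and with probability $0.99$. Then it needs at least $c\,d^{2L-6}$ Gaussian examples.
\end{proposition}

\section{Algorithm}

We first estimate the column space of $W_1$ and pass to coordinates $X\sim\mathcal N(0,I_r)$ in the estimated subspace. The layers are then recovered in order, each from fresh examples.

\subsection{Derived Oracles from Gaussian Examples}\label{sec:oracle}

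Given estimates $V_1,\dots,V_{\ell-1}$, define the features $Y_1=X$ and $Y_{j+1}=(V_j^\top Y_j)^{\odot k}$. Put $Y=Y_\ell$. By simulation, find $y_0$ with $|y_0-\E Y|\le1$, and let $\bar Y=(1,Y-y_0)$. We identify an affine function $\psi$ with its coefficient vector, so that $\psi(Y)=\ip\psi{\bar Y}$.

\paragraph{Moment Oracles.}
An \emph{$\eta$-accurate moment oracle} for a polynomial $F$ returns
\begin{equation}\label{eq:oracle}
\E\bigl[\psi_1(Y)\cdots\psi_{t'}(Y)\;\partial_{z_1}\cdots\partial_{z_t}F(Y)\bigr],\qquad 0\le t'\le q+2,\quad 1\le t\le q,
\end{equation}
with error at most $\eta\prod_i|\psi_i|\prod_i|z_i|$. Let $\xi\sim\mathcal N(0,1)$ be independent of $Y$. By Taylor's formula, the oracle also gives such moments with the derivative evaluated at $Y-\psi(Y)z+\xi z'$, with or without an extra factor $\xi$. For bounded arguments this takes $C$ calls and has error $C\eta$.

\paragraph{A Dual Forward Pass.}
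Draw an independent $X'\sim\mathcal N(0,I_r)$ and an independent complex Gaussian $\chi$ with $\E\chi\bar\chi^\top=I_r$ and $\E\chi\chi^\top=0$. Starting from $\wt Y_1=X+\chi$ and $Z_1=X+\mathrm iX'-\bar\chi$, compute
\begin{equation}\label{eq:dual}
\wt U_j=V_j^\top\wt Y_j,\qquad N_j=V_j^\dagger Z_j,\qquad
\wt Y_{j+1}=\wt U_j^{\odot k},\qquad
Z_{j+1,i}=N_{j,i}^2\,\Xi_{j,i}(\wt U_{j,i},N_{j,i}).
\end{equation}
The $\Xi_{j,i}$ are independent copies of a random bivariate polynomial constructed in Lemma~\ref{lem:xi}. We estimate~\eqref{eq:oracle} by a median of means of $\operatorname{Re}(\mathsf y\,\omega)$, where
\begin{equation}\label{eq:weight}
\omega=\prod_{i\le t'}\psi_i(\wt Y_\ell)\prod_{i\le t}\ip{z_i}{Z_\ell}.
\end{equation}
All pairings $\ip\cdot\cdot$ are bilinear.

\subsection{Layerwise Recovery}\label{sec:layer}

Let $F(y)=h^{(\ell)}(W^\top y)$, where $W$ has $p=r_\ell$ columns $w_j$. Let $v_j$ be the columns of $W^{\dagger\top}$, and put $m=k^{L-\ell}$. All expectations in this subsection are replaced by their oracle estimates. The constants $s,\epsilon_1,\epsilon_2,R,N_0$ are fixed in Appendix~\ref{app:layer}.

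Let $\wh P$ project onto the top $p$ eigenvectors of $H=\E\nabla^2F(Y)$. We maintain estimates $(\wh w_j,\wh v_j)$ for a set $S$ of neurons, and put $\wh Q=\wh P-\sum_{j\in S}\wh v_j\wh w_j^\top$. Each pass through the following stages adds a neuron.

\paragraph{Stage I: Seeds.}
If $Y$ is standard Gaussian, let $T=\E\nabla^4F(Y)$. The seeds are top unit eigenvectors of $Cr^2\log r$ independent matrices
\begin{equation}\label{eq:contraction}
\sum_{l,t}G_{lt}\,T[\wh Q\,\cdot,\wh Q\,\cdot,\wh Q\mathbf e_l,\mathbf e_t],\qquad G_{lt}\sim\mathcal N(0,1)\text{ i.i.d.}
\end{equation}
Otherwise the seeds are the coordinate vectors $\mathbf e_l$.

\paragraph{Stage II: Candidate Hyperplanes.}
For each seed $z_0$, let $E$ be the span of the top $N_0$ eigenvectors of
$\wh Q^\top\E[\nabla^2F(Y+R\xi\wh Qz_0)]\wh Q$.
Take an $\epsilon_2$-net of the affine functions with $\nabla\psi\in E$, $|\nabla\psi|=1$ and $|\psi(y_0)|\le C$. Accept $\psi$ if
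\[
\E\nabla^2F\bigl(Y-\psi(Y)\nabla\psi\bigr)-\epsilon_1H
\]
has an eigenvalue below $-\epsilon_1^2/r$.

\paragraph{Stage III: Refinement.}
For each accepted $\psi$, fix $z$ to be its initial gradient, and write $Y_\psi=Y-\psi(Y)z$. Repeat the following $C\log(1/\eta)$ times.
\begin{enumerate}
\item Approximately minimize the convex function $\Phi(v)=\E F(Y_\psi+s\xi v)$ subject to $\ip{\nabla\psi}v=1$ and $|v|\le C$.
\item Choose $t\in\{k,2k,\dots,m\}$ maximizing $s^t\,\E\,\partial_v^tF(Y_\psi)$.
\item Replace $\psi$ by $\psi+J^{-1}g$, where
$g=\E[\partial_v^{t-1}F(Y_\psi)\bar Y]$ and $J=\E[\partial_v^tF(Y_\psi)\bar Y\bar Y^\top]$.
\item Divide $\psi$ by $\ip{\nabla\psi}z$.
\end{enumerate}
Then perform steps 1--3 once more, using $\wh v=\wh Pv$ in place of $v$ in step 3. Project $\psi$ orthogonally onto the subspace of functions vanishing at the origin, and put $\wh w=\nabla\psi$. Add $(\wh w,\wh v)$ to the list unless $\wh w$ is nearly parallel to an earlier estimate.

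\subsection{Normalization and Output Weights}
We obtain $V_\ell$ by scaling the vectors $\wh w_j$ as in Assumption~\ref{as:2}. After the last hidden layer, $\wh a$ is the oracle estimate of $\E\nabla F(Y_L)$.

\section{Main Results}

The learner is given the architecture and $\kappa,b$. As in~\cite{tang}, running time is measured in unit-cost real arithmetic.

\begin{theorem}[Parameter recovery from Gaussian examples]\label{thm:main}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, and let $0<\delta<1/2$. With probability at least $0.99$, the algorithm recovers all parameters to accuracy $\delta$ from
\[
\wt O_{k,L,\kappa,\rho}\bigl(d\,r^{O(1)}\,b^L\,\delta^{-2}\bigr)
\]
noisy Gaussian examples, in time $C(db^L/\delta)^{O(1)}$. In particular, $\wt O_{k,L,\kappa,\rho}(d\,r^{L+O(1)}\delta^{-2})$ examples always suffice.
\end{theorem}

Queries remove both $\rho$ and $b$. The next theorem therefore covers every network in the main theorem of~\cite{tang}.

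\begin{theorem}[Parameter recovery from noisy queries]\label{thm:query}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, and let $0<\delta<1/2$. With probability at least $0.99$, all parameters can be recovered to accuracy $\delta$ from $\wt O_{k,L,\kappa}(d\,r^{O(1)}\delta^{-2})$ noisy queries, in time $C(d/\delta)^{O(1)}$.
\end{theorem}

\begin{corollary}[Gaussian generalization error]\label{cor:pred}
Let $0<\varepsilon<1/2$. With $\delta^{-2}$ replaced by $\varepsilon^{-1}$ in its bounds, each theorem gives a network $\wh f$ of the target architecture with $\E_{x\sim\mathcal N(0,I_d)}(\wh f(x)-f^\star(x))^2\le\varepsilon$.
\end{corollary}

\section{Proof Sketch}

\subsection{A Simple Setting}
Consider one activation $y=u^k$. The chain rule gives $\partial_y=(ku^{k-1})^{-1}\partial_u$, which is singular. On polynomials in $y$ of bounded degree, however, $\partial_y$ agrees with a higher-order operator in $u$ that has polynomial coefficients. Stein's lemma does apply to this operator.

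Expanding such operators through a wide network would produce too many terms. We instead encode them as the moments of one random polynomial $\Xi$. Independence across neurons then performs the expansion in expectation, at the cost of the single pass~\eqref{eq:dual}.

\subsection{Dimension and Accuracy Dependence}
The weight $\omega$ has variance bounded independently of the width, so each moment is cheap to estimate. Stage III converges linearly from a neighborhood of constant radius, even for a neuron of small influence. Hence a net of constant size suffices in Stage II.

It remains to control errors across layers. The largest part of the function error caused by an inaccurate layer is affine in that layer's input, and all later weights $\omega$ are orthogonal to it. The remainder grows by a factor $C\sqrt b$ per layer. This gives the factor $b^L$ in the sample size.

\section{Conclusion}
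Input-convex polynomial networks with comparable hidden widths can be recovered from noisy random examples. Queries give a provable advantage when the width drops sharply. Three questions remain open: whether the dependence on $\kappa$ and $\rho$ can be made polynomial, whether the factor $b^L$ is necessary, and whether $d^{O(L)}$ examples suffice for all non-increasing widths.

\appendix
\paragraph{Roadmap of the Appendix.}
Appendix~\ref{app:tools} contains elementary estimates. Appendix~\ref{app:stein} constructs the moment oracle, and Appendix~\ref{app:matrix} proves the random-matrix bound behind the seeds. Appendix~\ref{app:layer} analyzes one layer. Appendices~\ref{app:main}, \ref{app:query} and~\ref{app:lower} prove Theorem~\ref{thm:main}, Theorem~\ref{thm:query} and Proposition~\ref{prop:lower}.

\section{Technical Tools}\label{app:tools}

A \emph{Gaussian polynomial} is a real or complex polynomial of degree at most $C$ in independent standard normal variables.

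\begin{lemma}[Gaussian polynomials]\label{lem:poly}
For Gaussian polynomials $P,P_1,\dots,P_t$ with $t\le C$,
\[
\E|P_1\cdots P_t|\asymp\|P_1\cdots P_t\|\asymp\prod_i\|P_i\|,\qquad
\Var P\le\|\nabla P\|^2\le C\Var P.
\]
\end{lemma}
\begin{proof}
Hypercontractivity~\cite{janson} gives $(\E|P|^s)^{1/s}\le s^C\|P\|$ for $s\ge2$. With H\"older's inequality this proves the upper bounds on products. The Carbery--Wright inequality~\cite{cw} states that $\Pr(|P|\le\epsilon\|P\|)\le C\epsilon^{1/\deg P}$. For complex $P$, apply it to the larger of the real and imaginary parts. Hence, with probability at least $1/2$, we have $|P_i|\ge c\|P_i\|$ for all $i$. This proves the lower bounds. The last claim follows from the Hermite expansion.
\end{proof}

We use the product estimate without further mention.

\begin{lemma}[Structure of a suffix]\label{lem:suffix}
Write $h=h^{(\ell)}=\sum_\beta c_\beta u^\beta$ and $\pi=\pi^{(\ell)}$. Put $\pi_{ij}=\sum_{\beta_i,\beta_j>0}c_\beta$.
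\begin{enumerate}
\item[(i)] The $c_\beta$ are nonnegative and sum to one, and all exponents are multiples of $k$. Moreover, $\pi_{jj}\asymp\sum_i\pi_{ij}\asymp\pi_j\ge c/r_\ell$.
\item[(ii)] For real $u$, we have $\nabla^2h(u)\asymp\diag_j\bigl(\sum_{\beta_j>0}c_\beta u^{\beta-2\mathbf e_j}\bigr)$. In particular $h$ is convex, and every vector $U$ of real Gaussian polynomials satisfies
\begin{equation}\label{eq:hess}
\E\nabla^2h(U)\asymp\diag(\lambda_j),\qquad
\lambda_j=\sum_{\beta_j>0}c_\beta\prod_l\|U_l\|^{(\beta-2\mathbf e_j)_l}.
\end{equation}
\item[(iii)] We have $1\le\|W_1\|_\op\le\kappa$, and $\sqrt{r_\ell/r_{\ell-1}}\le\|W_\ell\|_\op\le\kappa$ for $\ell\ge2$. For $\ell\ge2$, every column of $W_\ell$ has an entry at least $\sigma_{\min}(W_\ell)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Normalization gives $h(\one)=1$ and $\nabla h(\one)=m\pi$, where $m=\deg h$. Thus $\sum_\beta c_\beta\beta_j=m\pi_j$. Each monomial has at most $m$ variables, which gives the comparisons. Row balance gives $\pi_j\ge\kappa^{-L}/r_\ell$ by downward induction.

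(ii) Let $\Lambda=\diag_j(\sum_\beta c_\beta\beta_ju^{\beta-2\mathbf e_j})\succeq0$. The chain rule gives
\[
\nabla^2h=k^2\diag(u)^{k-1}\,\nabla^2F_{\ell+1}(u^{\odot k})\,\diag(u)^{k-1}+(k-1)\Lambda.
\]
By downward induction $F_{\ell+1}$ is convex, so $\nabla^2h\succeq(k-1)\Lambda$. Conversely, Cauchy--Schwarz gives
$\partial_\zeta^2u^\beta\le u^\beta(\sum_j\beta_j\zeta_j/u_j)^2\le m\sum_j\beta_j\zeta_j^2u^{\beta-2\mathbf e_j}$.
Hence $\nabla^2h\preceq m\Lambda$.

(iii) The norm bounds are from~\cite{tang}. They hold because columns have length at most one, with equality for $\ell=1$, and $W_\ell^\top\one=\one$ for $\ell\ge2$. Finally, $|w|_\infty\ge|w|^2/|w|_1$.
\end{proof}

\section{A Stein Identity for Hidden Activations}\label{app:stein}

Use the notation of Section~\ref{sec:oracle}, with $\ell\le L$. Assume that every $V_j$ has singular values $\asymp1$, and that the columns of $V_j$ have $\ell_1$ norm at most $2$ for $j\ge2$. Put $U_j=V_j^\top Y_j$. By induction, all coordinates of $U_j,\wt U_j,Y_j,\wt Y_j$ have $L^2$ norm at most $C$.

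\begin{lemma}[Hidden covariances]\label{lem:cov}
For every polynomial $P$ of degree at most $C$,
\[
\Var P(Y_\ell)\asymp\|(\nabla P)(Y_\ell)\|^2,\qquad
\Var P(\wt Y_\ell)\le C\|(\nabla P)(\wt Y_\ell)\|^2.
\]
In particular, $\Cov Y_\ell\asymp I$.
\end{lemma}
\begin{proof}
The gradient of $P(Y_\ell)$ with respect to $X$ is $V_1D_1\cdots V_{\ell-1}D_{\ell-1}(\nabla P)(Y_\ell)$, where $D_j=k\diag(U_j)^{k-1}$. By induction on $\ell$, we have $\|U_{j,i}\|\asymp1$ for $j<\ell$. Applying Lemma~\ref{lem:poly} to each coordinate gives $\|D_jB\|\asymp\|B\|$ for every vector $B$ of Gaussian polynomials. The same holds for $V_j$. The variance comparison in Lemma~\ref{lem:poly} proves the first claim. The upper bounds apply unchanged to $\wt Y_\ell$.
\end{proof}

For a polynomial $K(u,\nu)$, let $K(u,\partial)$ be the differential operator obtained by substituting $\partial$ for $\nu$, with all derivatives placed to the right of the coefficients.

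\begin{lemma}[Differentiation through one activation]\label{lem:xi}
Let $t_{\max}=(2kq)^L$. For $1\le t\le t_{\max}$ there are polynomials $K_t(u,\nu)$, divisible by $\nu^{kt}$ and of degree at most $2kq$ in $\nu$, such that
\[
K_t(u,\partial_u)\,[P(u^k)]=P^{(t)}(u^k)\qquad\text{whenever }\deg P\le q.
\]
There is also a random polynomial $\Xi(u,\nu)$, with degree and coefficients bounded by $C$, such that $\E(\nu^2\Xi)^t=K_t$ for all these $t$.
\end{lemma}
\begin{proof}
Put $R(u)=P(u^k)$. The $j$th coefficient of $P$ is $R^{(kj)}(0)/(kj)!$. Taylor's formula gives $R^{(kj)}(0)=\sum_{l\le kq}(-u)^lR^{(kj+l)}(u)/l!$. We may therefore take
\[
K_t=\sum_{j=t}^q\sum_{l=0}^{kq}\frac{j!}{(j-t)!\,(kj)!\,l!}\,u^{k(j-t)}(-u)^l\nu^{kj+l},
\]
which is zero for $t>q$.

Start with $\Xi=K_1/\nu^2$. Suppose the moments of order below $t\ge2$ are correct, and put $\Delta=K_t/\nu^{2t}-\E\Xi^t$. Add to $\Xi$ the polynomial $\theta+\theta^{1-t}\Delta/t$, where $\theta$ is independent and uniform on the unit circle. The added term has vanishing moments of orders $1,\dots,t-1$, and its $t$th moment is $\Delta$. It therefore corrects the $t$th moment and preserves the earlier ones.
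\end{proof}

\begin{proposition}[Hidden Stein identity]\label{prop:stein}
Let $\omega$ be given by~\eqref{eq:weight}, with $|\psi_i|,|z_i|\le1$.
\begin{enumerate}
\item[(i)] If $\deg F\le k^{L-\ell}$, then $\E[F(Y_\ell)\omega]$ equals~\eqref{eq:oracle}.
\item[(ii)] If $P$ is affine and $j<\ell$, then $\E[P(Y_j)\omega]=0$.
\item[(iii)] Fix any values of the $\Xi_{j,i}$. If $B$ is a vector of polynomials of degree at most $C$ in $(\wt Y_1,Z_1)$, then $\|\ip{Z_\ell}B\|\le C\|B\|$. Moreover, $\E|\omega|^4\le C$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove by induction on $j$ that
\begin{equation}\label{eq:stein}
\E\bigl[P(Y_j)\,K(\wt Y_1,Z_j)\bigr]=\E\bigl[(K(X,\partial)P)(Y_j)\bigr]
\end{equation}
whenever $\deg P\le k^{L-j}$ and the polynomial $K$ has degree at most $(2kq)^{L-j+1}$ in its second argument.

Let $j=1$ and let $K_0$ be a polynomial. For real $z$ we have $\E e^{\mathrm i\ip z{X'}}=e^{-|z|^2/2}$. Also $\E[K_0(x+\chi)e^{-\ip z{\bar\chi}}]=K_0(x-z)$, because $\E\chi^\alpha\bar\chi^{\beta}=\alpha!\,1_{\alpha=\beta}$. Thus
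\[
\E\bigl[P(X)K_0(\wt Y_1)e^{\ip z{Z_1}}\bigr]
=\E\bigl[P(X)K_0(X-z)e^{\ip zX-|z|^2/2}\bigr]
=\E[P(X+z)K_0(X)].
\]
Comparing coefficients in $z$ proves~\eqref{eq:stein} for $j=1$.

For the step, average a term $K_0(\wt Y_1)Z_{j+1}^\alpha$ over the independent $\Xi_{j,i}$. The result is
\[
K_0(\wt Y_1)\prod_{i:\alpha_i>0}K_{\alpha_i}(\wt U_{j,i},N_{j,i}).
\]
This is a polynomial in $(\wt Y_1,Z_j)$ of degree at most $2kq|\alpha|_1$ in $Z_j$. Apply the induction hypothesis to it and to $y\mapsto P((V_j^\top y)^{\odot k})$. On functions of $u=V_j^\top y$, the operator $V_j^\dagger\partial_y$ equals $\partial_u$. By Lemma~\ref{lem:xi}, the result is $\E[K_0(X)(\partial^\alpha P)(Y_{j+1})]$. This proves~\eqref{eq:stein}, and hence (i).

For (ii), average $\omega$ over the $\Xi$'s of layers $\ell-1,\dots,j$. Every resulting monomial has degree at least $k$ in $Z_j$. The corresponding operator in~\eqref{eq:stein} annihilates affine functions.

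For (iii), write $Z_1=\mathcal A\mathsf g$, where $\mathsf g$ is the underlying real standard Gaussian vector and $\|\mathcal A\|_\op\le C$. Since $\E Z_1Z_1^\top=\E Z_1\wt Y_1^\top=0$, the operators $(\mathcal A\nabla)_i$ annihilate $Z_1$ and $\wt Y_1$, and hence $B$. For $\Theta=\ip{Z_1}B$, Gaussian integration by parts gives
\[
\|\Theta\|^2=\E\ip B{\mathcal A\nabla\bar\Theta}\le C\|B\|\,\|\Theta\|.
\]
This is the claim at level $1$. Suppose it holds at level $j$. Taking $B$ constant gives $\|N_{j,i}\|\le C$. Now $\ip{Z_{j+1}}B=\ip{Z_j}{V_j^{\dagger\top}B'}$, where $B'_i=N_{j,i}\Xi_{j,i}(\wt U_{j,i},N_{j,i})B_i$ satisfies $\|B'_i\|\le C\|B_i\|$. This proves the claim at level $j+1$.

Finally, $\E\psi_i(\wt Y_\ell)=\E\psi_i(Y_\ell)$ by~\eqref{eq:stein} with $P=1$. Lemma~\ref{lem:cov} then gives $\|\psi_i(\wt Y_\ell)\|\le C$. Every factor of $\omega$ thus has norm at most $C$, so $\E|\omega|^4\le C$.
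\end{proof}

\begin{corollary}[Simultaneous estimation]\label{cor:oracle}
Suppose $\E\mathsf y^4=\wt O(1)$. From $\wt O(r\eta_0^{-2})$ examples, with probability at least $1-10^{-3}/L$, one can estimate $\operatorname{Re}\E[\mathsf y\omega]$ to within $\eta_0$ simultaneously for all $|\psi_i|,|z_i|\le1$.
\end{corollary}
\begin{proof}
The expectation is a multilinear form of norm $\wt O(1)$. It therefore suffices to estimate it on a grid with $\exp(\wt O(r))$ points, and to round each request to this grid. Each $\mathsf y\omega$ has variance $\wt O(1)$. Take the median of $\wt O(r)$ means of $\wt O(\eta_0^{-2})$ examples each. Chebyshev's inequality, a Chernoff bound and a union bound finish the proof.
\end{proof}

\section{Top Eigenvectors of Gaussian Matrices}\label{app:matrix}

\begin{lemma}\label{lem:matrix}
Let $M=M(G)=\sum_\nu G_\nu A_\nu$, where $G$ is standard Gaussian in dimension at most $r^2$ and the $A_\nu$ are real symmetric matrices of size at most $r$. Put
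\[
\sigma_*=\max_{|z|=1}\|z^\top Mz\|=\max_{|B|\le1}\|M(B)\|_\op.
\]
Suppose $\sigma_*\ge c$. Suppose also that there are at most $r$ vectors $w_j$, of length at most $C$, such that every orthogonal projection $P$ satisfies
\begin{equation}\label{eq:local}
\Bigl\|\sum_\nu A_\nu PA_\nu\Bigr\|_\op\le C\max_j|Pw_j|^2.
\end{equation}
Then, with probability at least $cr^{-2}$, we have $|G|\le Cr$, and every unit $z$ with $z^\top Mz\ge\lambda_{\max}(M)-1$ satisfies $\sum_\nu(z^\top A_\nu z)^2\ge(\sigma_*/50)^2$.
\end{lemma}
\begin{proof}
Put $\Lambda=\sqrt{\log r}$. We first prove
\begin{equation}\label{eq:top}
\E\lambda_{\max}(M)\le1.9\,\sigma_*\Lambda+C.
\end{equation}
Taking $P=I$ gives $\|\sum A_\nu^2\|_\op\le C$. This proves~\eqref{eq:top} for bounded $r$, so let $r\to\infty$. All $o(1)$ terms below are uniform in the matrices.

\paragraph{The Upper Eigenspace Is Almost Orthogonal to Every $w_j$.}
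Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $\tau=1.6\sigma_*\Lambda$. Fix $w=w_j$ and an integer $t$. For $l<t$, the sum
$\sum_{\nu_1,\dots,\nu_l}|M(G)A_{\nu_1}\cdots A_{\nu_l}w|^2$
has expectation at most $C^{l+2}$. Hence all $t$ sums are at most some constant $C_t^2$ on a set $\mathcal G$ of probability at least $1/2$.

By Gaussian isoperimetry~\cite{borell}, the $R$-neighborhood of such a set has probability at least $1-e^{-R^2/2}$. Thus, with probability at least $1-r^{-9/8}$, we can write $G=G_0+B$ with $G_0\in\mathcal G$ and $|B|\le1.5\Lambda$. Put $N=M(B)$. Cauchy--Schwarz gives $|M(G_0)N^lw|\le C_t(1.5\Lambda)^l$, so
\[
\tau|PN^lw|\le|PMN^lw|\le C_t(1.5\Lambda)^l+|PN^{l+1}w|.
\]
Iterating and using $\|N\|_\op\le1.5\sigma_*\Lambda$ yields $|Pw|\le C_t'/\Lambda+C(15/16)^t$. Take a union bound over $j$. Since $t$ is arbitrary,
\begin{equation}\label{eq:small}
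\E\max_j|Pw_j|^2=o(1).
\end{equation}

\paragraph{Integration by Parts.}
Let $\beta=20\Lambda/\sigma_*$ and $\phi(G)=\beta^{-1}\log\tr e^{\beta M}$. Write $(\lambda_i,z_i)$ for the eigenpairs of $M$. Put $p_i=e^{\beta\lambda_i}/\tr e^{\beta M}$ and $K_{ij}=\sum_\nu(z_i^\top A_\nu z_j)^2$. The entropy of $(p_i)$ is at most $\log r$, so
\[
\lambda_{\max}\le\phi\le\sum_ip_i\lambda_i+\sigma_*\Lambda/20=\ip G{\nabla\phi}+\sigma_*\Lambda/20.
\]
Integration by parts gives $\E\ip G{\nabla\phi}=\E\Delta\phi$. Differentiating the trace exponential and dropping the nonpositive term $-\beta|\nabla\phi|^2$ gives
\[
\Delta\phi\le\sum_{i,j}K_{ij}\frac{p_i-p_j}{\lambda_i-\lambda_j}
\le2\sum_{\lambda_i\ge\lambda_j}K_{ij}\,p_i\min\Bigl\{\beta,\frac1{\lambda_i-\lambda_j}\Bigr\}.
\]
For equal eigenvalues the quotient means $\beta p_i$. Since $\sum_jK_{ij}\le C$, we always have $\Delta\phi\le C\beta$.

Suppose $\E\lambda_{\max}>1.9\sigma_*\Lambda$. The function $\lambda_{\max}$ is $\sigma_*$-Lipschitz in $G$, so its variance is at most $\sigma_*^2$. Hence $\lambda_{\max}\ge1.8\sigma_*\Lambda$ with probability $1-o(1)$. On this event, split the last sum into three parts.
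\begin{itemize}
\item If $\lambda_i\le1.7\sigma_*\Lambda$, then $p_i\le r^{-2}$. These pairs contribute at most $C\beta/r$.
\item Pairs with $\lambda_i>1.7\sigma_*\Lambda$ and $\lambda_j\le\tau$ contribute at most $C/\Lambda$.
\item Pairs with $\lambda_j>\tau$ contribute at most $C\beta\max_l|Pw_l|^2$, by~\eqref{eq:local}.
\end{itemize}
By~\eqref{eq:small}, $\E\Delta\phi=o(\Lambda)$. Then $\E\lambda_{\max}\le(1/20+o(1))\sigma_*\Lambda$, a contradiction. This proves~\eqref{eq:top}.

\paragraph{A Favorable Contraction.}
Choose unit vectors $z_*,B_*$ with $z_*^\top M(G)z_*=\sigma_*\ip G{B_*}$ for all $G$. Decompose $G=\theta B_*+G_\perp$ into independent parts. By Jensen's inequality, \eqref{eq:top} also holds for $M(G_\perp)$. With probability at least $1/2$ we therefore have $|G_\perp|\le2r$ and $\lambda_{\max}(M(G_\perp))\le1.9\sigma_*\Lambda+C$.

Independently, $\theta-1.95\Lambda\in[C',C'+1]$ with probability at least $cr^{-2}$. For large $C'$, these events imply $\lambda_{\max}(M(G_\perp))+1\le0.98\sigma_*\theta$. Also $\lambda_{\max}(M)\ge\sigma_*\theta$. Every $z$ in the statement thus satisfies $z^\top M(B_*)z\ge\sigma_*/50$. Cauchy--Schwarz finishes the proof.
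\end{proof}

\section{Recovery of One Hidden Layer}\label{app:layer}

In this appendix $F(y)=h(W^\top y)$ with $h=h^{(\ell)}$, and $u_j(y)=\ip{w_j}y$. For affine $\psi$, write $\|\psi\|=\|\psi(Y)\|$. We assume the following.
\begin{enumerate}
\item[(H1)] The matrix $W\in\R^{n\times p}$, with $p\le n\le r$, has singular values $\asymp1$.
\item[(H2)] The vector $Y$ consists of real Gaussian polynomials, $\Cov Y\asymp I$, and $\|u_j\|\le C$ for all $j$.
\item[(H3)] Either $Y$ is standard Gaussian, or every $w_j$ has an entry at least $c$.
\item[(H4)] An $\eta$-accurate moment oracle for $F$ is available, with $\eta\le cr^{-A}$.
\end{enumerate}
By (H2), $\|\psi\|\asymp|\psi|$. By~\eqref{eq:hess}, $H\asymp W\diag(\pi)W^\top$, whose nonzero eigenvalues are at least $c/r$. The estimate of $H$ has operator-norm error at most $r\eta$. By the Davis--Kahan theorem, $\wh P$ is within $Cr^2\eta$ of the projection onto the column space of $W$.

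\begin{proposition}[Stable recovery of one layer]\label{prop:layer}
With probability at least $1-10^{-3}/L$, the procedure of Section~\ref{sec:layer} returns one pair $(\wh w_i,\wh v_i)$ for each neuron, using $C(r/\eta)^{O(1)}$ operations and oracle calls. There are scalars $|\gamma_i|\asymp1$ such that $e_i(y)=\ip{\wh w_i/\gamma_i-w_i}y$ satisfies
\begin{equation}\label{eq:layer}
|\gamma_i\wh v_i-v_i|\le Cr^{3/2}\eta^{1/2},\qquad
\pi_i\|e_i\|\le C|\wh g_i-g_i|+Cr^5\eta^{3/2}.
\end{equation}
Here $g_i$ and $\wh g_i$ are the exact and estimated vectors in the final update of Stage III. In particular, $\|e_i\|\le Cr^2\eta$.
\end{proposition}

We analyze the stages in reverse order, since that is the order in which their constants are chosen.

\subsection{Refinement}

\begin{lemma}\label{lem:refine}
There are constants $s,\epsilon_0>0$ with the following property. Suppose $z=\nabla\psi$ is a unit vector, $\gamma_i=1/\ip{w_i}z$ satisfies $|\gamma_i|\le C$, and $\|\psi-\gamma_iu_i\|\le\epsilon_0$. Then Stage III returns a pair satisfying~\eqref{eq:layer}.
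\end{lemma}
\begin{proof}
Rescale $w_i$ so that $\gamma_i=1$. This changes the $c_\beta$ by factors $\asymp1$ and preserves Lemma~\ref{lem:suffix}(ii). Until $s$ is fixed below, constants do not depend on it.

At the start of a round, put $e=u_i-\psi$ and $\sigma=\|e\|\le s$. The vector $U=W^\top Y_\psi$ has $U_i=e$. For $j\ne i$ we have $U_j=u_j-\ip{w_j}z(u_i-e)$, so (H1) and (H2) give $\|U_j\|\asymp1$. Write $h=\sum_\tau u_i^\tau h_\tau$, where $h_\tau$ does not involve $u_i$, and set
\[
\alpha_\tau=\sum_{\beta_i=\tau}c_\beta,\qquad
\alpha_*=\max_{\tau\ge k}s^\tau\alpha_\tau\ge cs^m\pi_i,\qquad
\bar\sigma=\sigma+r\eta/\alpha_*.
\]

\paragraph{The Convex Step.}
On the feasible set, $\nabla\Phi$ has norm at most $C$ and is available with error $Cr\eta$. Averaged projected gradient descent with $\eta^{-2}$ steps therefore finds $v$ with suboptimality at most $Cr\eta$. Write $W^\top v=\zeta=\zeta_i\mathbf e_i+\zeta'$. The constraints give $|\zeta|\le C$ and $|\zeta_i-1|\le C\sigma$. We claim that
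\begin{equation}\label{eq:D}
D:=\sum_{j\ne i}\zeta_j^2\sum_{\beta_j>0}c_\beta s^{\beta_i}\le Cs^{-2}\bar\sigma\alpha_*.
\end{equation}

The point $v^*=v_i/\ip{\nabla\psi}{v_i}=(1+O(\sigma))v_i$ is feasible. The function
$\lambda\mapsto\Phi(\lambda v_i)=\sum_\tau\E[(e+s\lambda\xi)^\tau h_\tau(U)]$
has derivative at most $C\alpha_*$ in absolute value on $[0,2]$. Hence
$\Phi(v)-\Phi(\zeta_iv_i)\le C\bar\sigma\alpha_*$.

Now expand $\Phi$ along the segment from $\zeta_iv_i$ to $v$. The linear term is
\[
s\sum_\tau\E\bigl[\xi\,(e+s\zeta_i\xi)^\tau\,\partial_{\zeta'}h_\tau(U)\bigr].
\]
Every $\tau$ is even, so the terms containing no factor $e$ are odd in $\xi$ and vanish. The others total at most $C\sigma\alpha_*$ in absolute value. Along the segment, the $i$th argument of $h$ has norm at least $s/2$, and the other arguments have norm at least $c$. By Lemma~\ref{lem:suffix}(ii), the second-order remainder is at least $cs^2D$. This proves~\eqref{eq:D}.

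\paragraph{The Update.}
For $t\in\{k,2k,\dots,m\}$, define $R_1,R_0$ by
\[
\partial_v^{t-1}F(Y_\psi)=t!\,h_t(U)\,e+R_1,\qquad
\partial_v^tF(Y_\psi)=t!\,h_t(U)+R_0.
\]
Apply Leibniz's rule to each $u_i^\tau h_\tau$. Placing all derivatives on $u_i^t$ gives the main terms, up to a power of $\zeta_i$. Every other term with $\tau\ge t$ contains $e^2$ in the first expression and $e$ in the second. If $\tau<t$, then $\tau\le t-k$, so at least $k-1\ge3$ derivatives fall on $h_\tau$ in the direction $\zeta'$. Thus, with $\Theta=\min\{s^{k-t}D,|\zeta'|^3\}$,
\begin{equation}\label{eq:R}
\|R_1\|\le C\pi_i\sigma(\sigma+|\zeta_i-1|)+C\Theta,\qquad
\|R_0\|\le C\pi_i(\sigma+|\zeta_i-1|)+C\Theta.
\end{equation}
Using~\eqref{eq:D} and $k\ge4$, we obtain
\[
s^t\|R_1\|\le C(s^{-m}\sigma^2+s^2\bar\sigma)\alpha_*,\qquad
s^t\|R_0\|\le Cs^{-m}\bar\sigma\alpha_*.
\]
Since $\E h_t(U)\asymp\alpha_t$, the index chosen in step 2 satisfies $s^t\alpha_t\ge c\alpha_*$ whenever $s^{-m}\bar\sigma$ is small.

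The polynomial $h_t$ is a nonnegative combination of even monomials. Hence $J_0=t!\,\E[h_t(U)\bar Y\bar Y^\top]\asymp\alpha_tI$. Moreover $|g-J_0e|\le C\|R_1\|$ and $\|J-J_0\|_\op\le C\|R_0\|$. The estimate $\wh J$ is therefore invertible, and
\begin{equation}\label{eq:newton}
|\wh J^{-1}\wh g-e|\le C\alpha_t^{-1}\bigl(|\wh g-g|+\|R_1\|+\sigma\|R_0\|+\sigma r\eta\bigr).
\end{equation}
Step 4 increases the error by at most a constant factor. The new error is thus at most
$C(s^2\sigma+s^{-m}\sigma\bar\sigma+r\eta/\alpha_*)$.
Choose $s$ small and then $\epsilon_0$ small, and regard both as constants from now on. The new error is at most $\sigma/2+Cr^2\eta$. After $C\log(1/\eta)$ rounds, $\sigma\le Cr^2\eta$.

\paragraph{The Final Update.}
Since $D\ge c|\zeta'|^2/r$, \eqref{eq:D} now gives $|\zeta'|^2\le Cr^3\eta$. Hence $|\wh Pv-v_i|\le Cr^{3/2}\eta^{1/2}$. For the direction $\wh Pv$, \eqref{eq:R} gives $\|R_1\|\le Cr^{9/2}\eta^{3/2}$ and $\|R_0\|\le Cr^{3/2}\eta^{1/2}$. Insert these bounds and $\alpha_t\ge c\pi_i$ into~\eqref{eq:newton}. The last projection cannot increase the distance to $u_i$. This proves~\eqref{eq:layer}.
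\end{proof}

\subsection{Candidate Hyperplanes}

\begin{lemma}\label{lem:test}
For suitable constants $\epsilon_1,\epsilon_2$, every accepted $\psi$ satisfies the hypothesis of Lemma~\ref{lem:refine} for some $i$. Every candidate within $2\epsilon_2$ of some $u_i/|w_i|$ is accepted.
\end{lemma}
\begin{proof}
Put $z=\nabla\psi$, $U_j=u_j-\ip{w_j}z\psi$ and $H_\psi=\E\nabla^2F(Y_\psi)$. If $\|U_j\|\ge c\epsilon_0$ for all $j$, then~\eqref{eq:hess} gives $H_\psi\succeq\epsilon_1H$ for small $\epsilon_1$, and $\psi$ is rejected. Otherwise $\|U_i\|<c\epsilon_0$ for some $i$. Since $\|u_i\|\asymp1$ and $\|\psi\|\le C$, we get $|\ip{w_i}z|\asymp1$. Dividing by this number proves the first claim.

For the second claim, $\|U_i\|\le C\epsilon_2$. Every term of $\lambda_i$ in~\eqref{eq:hess} contains $\|U_i\|^{k-2}$, so
$v_i^\top(H_\psi-\epsilon_1H)v_i\le(C\epsilon_2^2-c\epsilon_1)\pi_i$.
Choose $\epsilon_1$ small and then $\epsilon_2$ small. Then $H_\psi-\epsilon_1H$ has an eigenvalue below $-2\epsilon_1^2/r$. In both cases the estimation error $Cr\eta$ is too small to affect the test.
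\end{proof}

Suppose the pairs indexed by $S\ne[p]$ satisfy~\eqref{eq:layer}. Then $\wh Q$ is within $Cr^{O(1)}\eta^{1/2}$ of $Q=\sum_{j\notin S}v_jw_j^\top$. We have $\|Q\|_\op\le C$, and $W^\top Qz$ equals $W^\top z$ with its coordinates in $S$ set to zero. Put $\pi_*=\max_{j\notin S}\pi_j$. Call a unit vector $z_0$ a \emph{good seed} if some $i\notin S$ has $\pi_i\ge c\pi_*$ and $|\ip{w_i}{z_0}|\ge c$.

\begin{lemma}\label{lem:grow}
For suitable constants $R,N_0$, a good seed produces a candidate within $2\epsilon_2$ of $u_i/|w_i|$, for some $i\notin S$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $R$. Let $\zeta=RW^\top\wh Qz_0$ and $\mathcal I=\{l:|\zeta_l|>1\}$. Then $\mathcal I\cap S=\emptyset$, $|\mathcal I|\le CR^2$ and $|\zeta_i|\ge cR$. Since $\|u_l+\xi\zeta_l\|\asymp1+|\zeta_l|$, \eqref{eq:hess} gives
\[
Q^\top\E[\nabla^2F(Y+R\xi\wh Qz_0)]Q\asymp\sum_{j\notin S}\lambda_jw_jw_j^\top,
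\qquad \lambda_i\ge cR^2\pi_*,\qquad
\lambda_j\le C\pi_j+CR^m\sum_{l\in\mathcal I}\pi_{jl}.
\]
This matrix is at most $C\pi_*I$ plus a positive semidefinite matrix of trace at most $CR^{m+2}\pi_*$. Hence all but $N_0=\lceil CR^{m+2}\rceil$ of its eigenvalues are at most $C\pi_*$. Its estimation error is below $\pi_*$, so its quadratic form is at most $C\pi_*$ on unit vectors in $E^\perp$. The lower bound on $\lambda_i$ now gives $\operatorname{dist}(w_i,E)\le C/R$. Also $|u_i(y_0)|\le C$ by (H2). Taking $R$ large proves the claim.
\end{proof}

\subsection{Seeds}

\begin{lemma}\label{lem:seed}
Stage I produces a good seed with probability at least $1-10^{-3}/(Lr)$.
\end{lemma}
\begin{proof}
Choose $i_*\notin S$ with $\pi_{i_*}=\pi_*$. If $Y$ is not standard Gaussian, then (H3) applied to $w_{i_*}$ gives a good coordinate vector.

Now let $Y$ be standard Gaussian. Let $M(G)$ be~\eqref{eq:contraction} with the exact $T$ and $Q$, divided by $\pi_*$. Put $\tau_{ijlt}=\pi_*^{-1}\E\,\partial_{ijlt}h(W^\top Y)$ if $i,j,l\notin S$, and $\tau_{ijlt}=0$ otherwise. Then
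\[
M=WM'W^\top,\qquad M'_{ij}=\sum_{l,t}\tau_{ijlt}(W^\top GW)_{lt}.
\]
The entries of $W^\top GW$ have covariance matrix at most $CI$. Fix one of the first three indices of $\tau$ to be $i\notin S$. By Lemma~\ref{lem:suffix}(i), the sum of $|\tau|$ over the other three indices is at most $C\pi_i/\pi_*\le C$.

We check the hypotheses of Lemma~\ref{lem:matrix}. For a projection $P$, we have $\E MPM\preceq CWKW^\top$, where
\[
K_{ii'}=\sum_{j,j',l,t}\tau_{ijlt}\,(w_j^\top Pw_{j'})\,\tau_{i'j'lt}.
\]
To bound the absolute row sums of $K$, sum first over $i',j'$ and then over $j,l,t$. The result is at most $C\max_j|Pw_j|^2$, which proves~\eqref{eq:local}. Next take $i=i_*$. Stein's lemma gives
\[
\pi_*\,v_i^\top M(v_iw_i^\top)v_i=T[v_i,v_i,v_i,w_i]=\E[u_i\,\partial_i^3h]
=\sum_\beta c_\beta\,\beta_i(\beta_i-1)(\beta_i-2)\,\E u^\beta\ge c\pi_*.
\]
Hence $\sigma_*\ge c$.

On the event of Lemma~\ref{lem:matrix}, the computed matrix divided by $\pi_*$ is within $Cr^{O(1)}\eta^{1/2}\le1/2$ of $M$. The conclusion of that lemma thus applies to its top eigenvector $z_0$. With $\zeta=W^\top z_0$, Cauchy--Schwarz gives
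\[
c\le\sum_{l,t}\Bigl(\sum_{i,j}\tau_{ijlt}\zeta_i\zeta_j\Bigr)^2
\le C\sum_{i,j,l,t}|\tau_{ijlt}|\zeta_i^2\zeta_j^2
\le C\sum_{i\notin S}\frac{\pi_i}{\pi_*}\zeta_i^4
\le C\max_{i\notin S}\frac{\pi_i}{\pi_*}\zeta_i^2.
\]
So $z_0$ is good. Each trial succeeds with probability at least $cr^{-2}$, and there are $Cr^2\log r$ trials.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
By Lemmas~\ref{lem:refine} and~\ref{lem:test}, every returned pair satisfies~\eqref{eq:layer} for some neuron. By (H1), the lines through distinct columns form angles at least $c$, so duplicates are recognized correctly. By Lemmas~\ref{lem:test}--\ref{lem:seed}, each pass finds a new neuron except with probability $10^{-3}/(Lr)$. At most $r$ passes are needed. Every net has constant size, which gives the operation count.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
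Set $\varepsilon_1=c\,\delta\,r^{-A}b^{-L/2}$ and $\varepsilon_{\ell+1}=C\sqrt b\,\varepsilon_\ell$. The constant $C$ is supplied by the argument below, and $c$ is then chosen small.

\paragraph{Dimension Reduction.}
By Stein's lemma and~\eqref{eq:hess},
\[
\E[\mathsf y(xx^\top-I)]=\E\nabla^2f^\star(x)\asymp W_1\diag(\pi^{(1)})W_1^\top.
\]
Given $N$ examples, discard those with $|\mathsf y|>\log^C(Nd)$ or $|x|^2>Cd\log(Nd)$. By hypercontractivity, this causes bias at most $1/N$. Each remaining summand has norm $\wt O(d)$ and matrix variance $\wt O(d)$. The matrix Bernstein inequality~\cite{tropp} gives error $\wt O(\sqrt{d/N}+d/N)$. The eigengap is at least $c/r$. So $N=\wt O(dr^2/\varepsilon_1^2)$ examples give, with probability $0.999$, an orthonormal $\wh B\in\R^{d\times r}$ with $\|(I-\wh B\wh B^\top)W_1\|_\op\le c\varepsilon_1$. Put $X=\wh B^\top x$.

\paragraph{The Inductive Statement.}
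Before stage $\ell$, the matrices $V_j$ satisfy the hypotheses of Appendix~\ref{app:stein}, and
\begin{equation}\label{eq:ind}
f^\star(x)=F(Y_\ell)+\sum_{j<\ell}P_j(Y_j)+\Delta,\qquad P_j\text{ affine},\quad\|\Delta\|\le\varepsilon_\ell.
\end{equation}
For $\ell=1$, $F(y)=F_1(\wh By)$. For $\ell\ge2$, $F(y)=F_\ell(D_\ell y)$, where $D_\ell$ is diagonal and $\|D_\ell-I\|_\op\le Cr^{3/2}\varepsilon_\ell$. The statement holds for $\ell=1$, because the projection changes each first-layer preactivation by at most $c\varepsilon_1$ in $L^2$, and the coefficients of $h^{(1)}$ sum to one.

Apply Corollary~\ref{cor:oracle} with $\eta_0=\varepsilon_1/r$. By~\eqref{eq:ind} and Proposition~\ref{prop:stein}, the result is a moment oracle for $F$ with $\eta=C\varepsilon_\ell$. The center $y_0$ is the mean of $Cr$ simulated features, and is accurate with probability at least $1-10^{-3}/L$.

Let $\ell<L$. Put $W=\wh B^\top W_1$ if $\ell=1$, and $W=D_\ell W_\ell$ otherwise. Lemma~\ref{lem:suffix}(iii) and the bound $\rho$ give (H1) and (H3). Lemma~\ref{lem:cov} and column normalization give (H2). Thus Proposition~\ref{prop:layer} applies.

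\paragraph{Summing the Errors over Neurons.}
We claim that
\begin{equation}\label{eq:sum}
\sum_i\pi_i^2\|e_i\|^2\le C\varepsilon_\ell^2.
\end{equation}
By~\eqref{eq:layer}, it suffices to bound $\sum_i|\wh g_i-g_i|^2$. Sampling errors contribute at most $Cr^2\eta_0^2$. Let $\mathsf d_i$ be the bias in $\wh g_i$ caused by $\Delta$, and let $\theta_i$ be arbitrary vectors. Every oracle call used for $g_i$ contains a derivative along $\wh v_i$. Therefore
\[
\ip{\theta_i}{\mathsf d_i}=\operatorname{Re}\E\bigl[\Delta\,\ip{\wh v_i}{Z_\ell}\,B_i\bigr].
\]
For fixed $\Xi$'s, $B_i$ is a polynomial of bounded degree in $(\wt Y_1,Z_1)$ with $\|B_i\|\le C|\theta_i|$. By~\eqref{eq:layer}, the matrix with columns $\wh v_i$ has norm at most $C$. Proposition~\ref{prop:stein}(iii), applied to $B=\sum_iB_i\wh v_i$, gives
\[
\sum_i\ip{\theta_i}{\mathsf d_i}\le C\|\Delta\|\Bigl(\sum_i|\theta_i|^2\Bigr)^{1/2}.
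\]
Taking $\theta_i=\mathsf d_i$ proves~\eqref{eq:sum}. In particular, $|\nabla e_i|\le C\|e_i\|\le Cr\varepsilon_\ell$.

\paragraph{Normalization.}
After redefining the $\gamma_i$, the columns of $V_\ell$ are $\gamma_i(w_i+\nabla e_i)$. For $\ell\ge2$ they sum to one, so $|\gamma_i-1|\le Cr^{3/2}\varepsilon_\ell$. For $\ell=1$ they are unit vectors, and the same bound holds after choosing signs. Put $\wh W_1=\wh BV_1$, and $\wh W_\ell=V_\ell$ for $\ell\ge2$. Then
\[
\|\wh W_\ell-W_\ell\|_\op\le Cr^{3/2}\varepsilon_\ell,
\]
and $V_\ell$ satisfies the hypotheses of Appendix~\ref{app:stein}. Set $D_{\ell+1}=\diag(\gamma_i^{-k})$. With $u=W^\top Y_\ell$ and $e=(e_i(Y_\ell))_i$, we have $F_{\ell+1}(D_{\ell+1}Y_{\ell+1})=h(u+e)$.

\paragraph{Passing to the Next Layer.}
Write
\[
h(u+e)-h(u)=\sum_i\E[\partial_ih(u)]\,e_i+\Theta+\Theta',\qquad
\Theta=\sum_i\bigl(\partial_ih(u)-\E\partial_ih(u)\bigr)e_i.
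\]
The Taylor remainder satisfies $\|\Theta'\|\le C\max_i\|e_i\|^2\le\varepsilon_\ell$. The first sum and the constant $\E\Theta$ are affine in $Y_\ell$, and are absorbed into $P_\ell$. It remains to bound $\Var\Theta$.

For any vector $B$ of Gaussian polynomials, Lemma~\ref{lem:suffix}(i) and Cauchy--Schwarz give
\begin{equation}\label{eq:schur}
\|\nabla^2h(u)B\|^2\le C\sum_j\Bigl(\sum_i\pi_{ij}\|B_i\|\Bigr)^2
\le C|\pi|_\infty\sum_i\pi_i\|B_i\|^2
\le Cb\sum_i\pi_i^2\|B_i\|^2.
\end{equation}
As a function of $Y_\ell$, $\Theta$ has gradient
\[
W\nabla^2h(u)\,e+\sum_i\bigl(\partial_ih(u)-\E\partial_ih(u)\bigr)\nabla e_i.
\]
By~\eqref{eq:sum} and~\eqref{eq:schur}, the first term has squared norm at most $Cb\varepsilon_\ell^2$. The $l$th coordinate of the second term has squared norm $\Var(\sum_i\partial_ih(u)\,\partial_le_i)$. By Lemma~\ref{lem:cov} and~\eqref{eq:schur}, this is at most $Cb\sum_i\pi_i^2(\partial_le_i)^2$. The sum over $l$ is again at most $Cb\varepsilon_\ell^2$. Lemma~\ref{lem:cov} now gives $\Var\Theta\le Cb\varepsilon_\ell^2$. This proves~\eqref{eq:ind} for $\ell+1$.

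\paragraph{Output Weights and Total Complexity.}
At stage $L$ we have $\nabla F=D_La$, and the oracle estimates each coordinate to within $C\varepsilon_L$. Hence $|\wh a-a|_1\le Cr^{3/2}\varepsilon_L$. By the choice of $\varepsilon_1$, all parameter errors are at most $\delta$.

The number of examples is $\wt O((dr^2+r^3)/\varepsilon_1^2)=\wt O(dr^{O(1)}b^L\delta^{-2})$. There are $C(r/\varepsilon_1)^{O(1)}$ oracle calls, and each costs $Cdr$ operations per example. The failure probabilities sum to at most $0.004$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
Take $\delta=c\sqrt{\varepsilon/r}$. First-layer columns have Euclidean error at most $\delta$, and all other columns have $\ell_1$ error at most $\sqrt r\delta$. By induction and Lemma~\ref{lem:poly}, every activation and the output have $L^2$ error at most $C\sqrt r\delta$.
\end{proof}

\section{Recovery from Noisy Queries}\label{app:query}

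Constants in this appendix do not depend on $\rho$ or $b$. The letter $\Lambda$ denotes a quantity $C\log^C(r/\epsilon)$ that may increase from line to line. We add random signs to the prefix inversion of~\cite{tang}. They cancel its first-order error, apart from a rescaling of the neurons.

\begin{lemma}[A suffix oracle with second-order bias]\label{lem:invert}
Let $2\le\ell\le L$ and $\epsilon\le cr^{-A}$. Suppose $\|V_j-W_j\|_\op\le\epsilon\|W_j\|_\op$ for all $j<\ell$. There is a diagonal $D$ with $\|D-I\|_\op\le C\epsilon$ such that the following holds. For each real $y$, a constant number of noisy queries produce a random variable with fourth moment at most $r^C(1+|y|)^C$. If
\begin{equation}\label{eq:range}
|y|\le\Lambda\sqrt{r_{\ell-1}},\qquad |W_\ell^\top Dy|_\infty\le\Lambda,
\end{equation}
then its fourth moment is at most $\Lambda$, and its mean is within $\Lambda r^4\epsilon^2$ of $F_\ell(Dy)$.
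\end{lemma}
\begin{proof}
Put $s_j=\|W_j\|_\op$ and $R_j=V_j^{\dagger\top}$, so that $\|R_j\|_\op\le C/s_j$. Starting from $D_1=I$, let $\Gamma_j$ be the diagonal part of $W_j^\top D_jR_j$, and define
\[
D_{j+1}=\Gamma_j^k,\qquad \bar W_j^\top=\Gamma_j^{-1}W_j^\top D_j,\qquad E_j=\bar W_j^\top R_j-I.
\]
Since $V_j^\top R_j=I$, induction shows that $D_j-I$ and $E_j$ have norm at most $C\epsilon$. Each $E_j$ has zero diagonal. Take $D=D_\ell$.

Set $z_\ell=y$. For $j=\ell-1,\dots,1$, let $\xi_j$ consist of the principal $k$th roots of the entries of $z_{j+1}$, multiplied by independent uniform signs, and put $z_j=R_j\xi_j$. The power-mean inequality and Lemma~\ref{lem:suffix}(iii) give, by downward induction,
\[
|\xi_j|\le C\sqrt{r_j}\,\bigl(1+|y|/\sqrt{r_{\ell-1}}\bigr),\qquad |z_1|\le C|\xi_1|.
\]
With $\theta_t=2\pi t/(2q+1)$, the Fourier identity used in~\cite{tang} reads
\[
f^\star(z_1)=\frac{2^q}{2q+1}\sum_{t=0}^{2q}e^{\mathrm iq\theta_t}f^\star\bigl(\operatorname{Re}(e^{-\mathrm i\theta_t}z_1)\bigr).
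\]
Scale these real points into the query ball, undo the scaling by homogeneity, and return the real part of the resulting estimate. Under~\eqref{eq:range}, the noise is multiplied by at most $\Lambda$.

For $\lambda\in\mathbb C$, define $\Delta_1=0$ and
\[
\Delta_{j+1}=(\xi_j+\lambda E_j\xi_j+\bar W_j^\top\Delta_j)^{\odot k}-\xi_j^{\odot k},\qquad
\Psi(\lambda)=F_\ell\bigl(D(y+\Delta_\ell)\bigr).
\]
Then $\Psi(0)=F_\ell(Dy)$ and $\Psi(1)=f^\star(z_1)$. On the unit disk we always have $|\Psi|\le r^C(1+|y|)^C$, which gives the first moment bound.

The derivative $\Psi'(0)$ is a sum of terms $\ip{B_j}{\xi_j^{\odot(k-1)}\odot E_j\xi_j}$, where $B_j$ depends only on the signs in layers above $j$. Since $k-1$ is odd and $E_j$ has zero diagonal, each term has conditional mean zero. Hence $\E\Psi'(0)=0$.

Now assume~\eqref{eq:range}, and put $M_j=\max\{1,|z_j|_\infty\}$. By Hoeffding's inequality, $M_j\le\Lambda M_{j+1}^{1/k}/s_j$ for all $2\le j<\ell$, except with probability $(\epsilon/r)^{C'}$. We may take $C'$ large enough that the exceptional event is negligible in all moments considered. Since $M_\ell\le\Lambda\sqrt r$ and $\prod_{j=2}^{\ell-1}s_j\ge r^{-1/2}$, the product $\Pi=\prod_{j=2}^\ell M_j$ satisfies $\Pi\le\Lambda r\,\Pi^{1/k}$. Thus $\Pi\le\Lambda r^{4/3}$.

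We have $|\Delta_{j+1}|\le CM_{j+1}(|\lambda|\epsilon|\xi_j|+|\Delta_j|)$ whenever the bracket is at most one. It follows that $|\Delta_\ell|\le1$, and hence $|\Psi(\lambda)|\le\Lambda$, on a disk of radius $1/(\Lambda r^2\epsilon)$. Cauchy's estimates give $|\Psi(1)-\Psi(0)-\Psi'(0)|\le\Lambda r^4\epsilon^2$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
To simulate a Gaussian example, draw $x$, query $\sqrt d\,x/|x|$, and multiply the answer by $(|x|/\sqrt d)^q$. The noise remains conditionally centered, with $L^s$ norm at most $s^C$ for $s\ge2$. These are the only properties of the noise used in Appendix~\ref{app:main}. The recovery of the first layer there uses neither $\rho$ nor $b$. We thus obtain $W_1$ to relative error $\epsilon=c\delta r^{-A}$ from $\wt O(dr^{O(1)}\delta^{-2})$ queries.

Suppose the layers below $\ell<L$ have relative error at most $\epsilon$. We recover $W_\ell$ to relative error $C\epsilon$. Let $\eta=\epsilon r^{-A'}$, where $A'$ is a large absolute constant and $A\ge A'+5$. The bias in Lemma~\ref{lem:invert} is then at most $\eta$. Put $F(y)=F_\ell(Dy)$ and $W=DW_\ell$.

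Interpolation at the points $\one+t(\mathbf e_i+\mathbf e_j)$, $0\le t\le q$, gives each entry of $\nabla^2F(\one)$ to within $C\eta$, using $\wt O(r^2\eta^{-2})$ queries in total. By Lemma~\ref{lem:suffix}, $\nabla^2F(\one)\asymp W\diag(\pi)W^\top$. Its trace is $\asymp\|W\|_\op^2$, and its nonzero eigenvalues are at least $c/r^2$. We obtain a number $\wh s\asymp\|W\|_\op$ and an orthonormal basis $\wh B$ of a subspace within $Cr^3\eta$ of the column space of $W$.

Consider $y\mapsto F(\wh By/\wh s)$ with input $Y\sim\mathcal N(0,I_{r_\ell})$. Its weight matrix $\wh B^\top W/\wh s$ has singular values $\asymp1$. By Lemma~\ref{lem:suffix}(iii), the point $\wh BY/\wh s$ satisfies~\eqref{eq:range} except with probability $(\epsilon/r)^{C'}$. Lemma~\ref{lem:invert} therefore supplies labels with fourth moment $\wt O(1)$, whose conditional bias has $L^2$ norm at most $C\eta$.

Proposition~\ref{prop:stein} and Corollary~\ref{cor:oracle}, with an empty prefix, now give a $C\eta$-accurate moment oracle from $\wt O(r\eta^{-2})$ queries. Apply Proposition~\ref{prop:layer}, map the columns back by $\wh B$, and scale them to sum to one. The result is within $Cr^{O(1)}\eta$ of $DW_\ell D'$, where $D'$ is diagonal and $\|D'-I\|_\op\le C\epsilon$. For large $A'$, its relative error is at most $C\epsilon$.

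Repeat this for all hidden layers, increasing $\epsilon$ by a constant factor each time. Finally, apply Lemma~\ref{lem:invert} with $\ell=L$ at the coordinate vectors. Averaging gives each entry of $Da$ to within $C\eta$, so $|\wh a-a|_1\le C\epsilon\le\delta$. The bounds on queries, time and failure probability follow by summing over the $L$ stages.
\end{proof}

\section{Proof of the Passive Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $W_1=I_d$ and $a=(1/2,1/2)^\top$. Let the two columns of $W_2$ be the uniform distributions on the two halves of $[d]$. For $3\le\ell<L$, take
\[
W_\ell=\begin{pmatrix}1-\theta_\ell&\theta_\ell\\ \theta_\ell&1-\theta_\ell\end{pmatrix},\qquad
\theta\in[0,1/4]^{L-3}.
\]
These networks satisfy the assumptions with $\kappa=2$ and $b=1$. Put $U=W_2^\top x^{\odot k}$. By symmetry and homogeneity,
\[
f_\theta(x)=\sum_{j\ge0}c_j(\theta)\,(U_1-U_2)^{2j}(U_1+U_2)^{m-2j},\qquad m=k^{L-2}.
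\]
The $c_j$ are continuous functions that do not depend on $d$, and $c_0=2^{-m}$.

Apply the Borsuk--Ulam theorem to $(c_1,\dots,c_{L-4})$ on the sphere inscribed in the parameter cube. It gives antipodal points $\theta,\theta'$ at which these coefficients agree. For $L=4$, simply take the two endpoints. Since $\|U_1-U_2\|\le Cd^{-1/2}$ and $\|U_1+U_2\|\le C$, Lemma~\ref{lem:poly} gives $\|f_\theta-f_{\theta'}\|\le Cd^{-(L-3)}$. The Kullback--Leibler divergence between the laws of $N$ examples is therefore at most $CNd^{-(2L-6)}$.

On the other hand, $|\theta_\ell-\theta'_\ell|\ge1/(4\sqrt L)$ for some $\ell$. The corresponding matrices differ by at least $1/(2\sqrt L)$ in operator norm under every permutation of rows and columns. A successful learner thus distinguishes the two laws with probability $0.99$. Pinsker's inequality gives $N\ge cd^{2L-6}$.
\end{proof}

\end{document}
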